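# How Many Quadratic Forms Can Be Asymptotically Independent of the Maximum? Thresholds with Applications to High-Dimensional Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $z_1,\dots,z_p$ be i.i.d., with a finite fourth moment and a density bounded below by a multiple of a normal density, and let $M=\max_i|z_i|$. We prove that every family of $k$ quadratic forms is jointly asymptotically independent, in total variation, of the position and value of the largest coordinate if and only if $kM^4/p\to0$ in probability. The matrices are arbitrary. For normal coordinates the condition is $k=o(p/\log^2p)$, and an analogous result holds for polynomials of any fixed degree.

When the position is ignored, we find the exact threshold for densities proportional to $\exp(-|t|^\alpha)$ with $0<\alpha\le1$. For normal coordinates, $o(p/\log p)$ forms are always asymptotically independent of $M$, whereas $k\gg p/(\log p)^{1/3}$ suitable forms determine $M^2$ up to $o_P(1)$. The exact order in this last case remains open. We apply the results to mean tests for normal samples.

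**MR Subject Classification:** 60G70, 62H15

## 1 Introduction

A high-dimensional test is often assembled from a maximum and several quadratic forms, and it is calibrated as if the maximum were independent of the rest. With one form for each group of variables, bandwidth or regularization parameter, the number $k$ of forms can be large. Independence must eventually fail, because the $p$ forms $z_1^2,\dots,z_p^2$ determine the maximum. In this paper we ask how large $k$ can be when the forms are arbitrary and may be combined by an arbitrary function.

We first review the related literature. Chow and Teugels [7] studied the sum and maximum of i.i.d. variables, and [1, 10] treated stationary sequences. The sum and maximum of squares of dependent normal variables were considered in [8]. Chen, Liang and Feng [5] proved that one form $z^\top Az$ in independent sub-Gaussian variables is asymptotically independent of the maximum, when $A$ has bounded absolute row sums and eigenvalues bounded away from zero and infinity. They asked how the eigenvalue assumption could be weakened. Finitely many sum-type statistics were treated in [9, 16]. Shi [14] recently extracted a general principle from these proofs, again for a fixed number of statistics. For linear forms, related lower bounds appear in the theory of sketching [2].

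The usual proof deletes the few extreme coordinates and shows that each statistic hardly moves. That argument does not control arbitrary functions of many forms, because such functions can cancel the leading terms and expose very small ones. Theorem 2.3 shows that this really happens.

Our contributions are as follows.

1. For i.i.d. coordinates with a Gaussian lower bound on the density and a finite $2d$-th moment, we give a necessary and sufficient condition on $k$ for all families of $k$ polynomials of degree at most $d$ to be asymptotically independent of the position and value of the largest coordinate.
2. For the value alone, we find the exact threshold when $d\ge2$ and the density is proportional to $\exp(-|t|^\alpha)$, $0<\alpha\le1$.
3. For normal coordinates, we show that $o(p)$ quadratic forms can recover the Gumbel fluctuation of the maximum, although $o(p/\log p)$ forms are always asymptotically independent of it.
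4. For normal samples, we justify Fisher's combination and data-driven weighting based on a growing number of forms.

Section 2 states the main results, Section 3 applies them to mean tests, and Section 4 contains the proofs.

## 2 Asymptotic Independence of Many Quadratic Forms and the Maximum

**Definition.** For random elements $X$ and $Y$, let
$$\beta(X,Y)=d_{\rm TV}(P_{X,Y},P_X\otimes P_Y),\qquad d_{\rm TV}(P,P')=\sup_B|P(B)-P'(B)|.$$

Applying measurable functions to $X$ and $Y$ cannot increase $\beta$.

Throughout, $d\ge1$ is fixed, $p\to\infty$ and $k=k_p\ge1$. Let $\mathcal P_{k,d}$ be the set of all polynomial maps $Q:\mathbb R^p\to\mathbb R^k$ of degree at most $d$. Thus $\mathcal P_{k,2}$ contains every family $(z^\top A_1z,\dots,z^\top A_kz)$. Write
$$M=\max_i|z_i|,\qquad \iota=\arg\max_i|z_i|,\qquad \mathcal E(l)=\{(i,z_i):|z_i|>l\}.$$
We use the following condition.

**(C1)** The variables $z_1,\dots,z_p$ are independent. For fixed $\theta\in(0,1)$ and $\sigma>0$, each has a density that is everywhere at least $\theta$ times the $N(0,\sigma^2)$ density.

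**Theorem 2.1.** *Assume (C1), and consider the condition*
$$kM^{2d}/p\to0\quad\text{in probability}.\tag{2.1}$$

*(i) If (2.1) holds and $\max_i pP(|z_i|>l_p)=O(1)$, then*
$$\sup_{Q\in\mathcal P_{k,d}}\beta\big(Q(z),\mathcal E(l_p)\big)\to0.$$

*(ii) If the $z_i$ have a common law, not depending on $p$, with $Ez_1^{2d}<\infty$, then (2.1) is necessary and sufficient for*
$$\sup_{Q\in\mathcal P_{k,d}}\beta\big(Q(z),(\iota,z_\iota)\big)\to0.$$

The next theorem concerns the value $M$ without its position.

**Theorem 2.2.** *Let the $z_i$ be i.i.d. with density proportional to $\exp(-|t|^\alpha)$, where $0<\alpha\le2$. Put $\kappa=\{2d-2\min(\alpha,1)\}/\alpha$. If $k=o(p/\log^\kappa p)$, then*
$$\sup_{Q\in\mathcal P_{k,d}}\beta(Q(z),M)\to0.$$
*When $\alpha\le1$ and $d\ge2$, this condition on $k$ is also necessary.*

For $\alpha\le1$ the sharp exponent is $2d/\alpha-2$. Substituting $d=\alpha=2$ suggests that any $o(p)$ quadratic forms in normal variables should be asymptotically independent of $M$. This is false.

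**Theorem 2.3.** *Let $z\sim N(0,I_p)$ and $k(\log p)^{1/3}/p\to\infty$. There are $k$ quadratic forms $Q(z)$ and a function $\widehat{M^2}$ of them such that $\widehat{M^2}-M^2\to0$ in probability. In particular, $\beta(Q(z),M)\to1$.*

For quadratic forms, the critical orders of $k$ include the following.

| Law of $z_i$ | Position and value | Value alone |
|---|---|---|
| Laplace | $p/\log^4p$ | $p/\log^2p$ |
| Normal | $p/\log^2p$ | between $p/\log p$ and $p/(\log p)^{1/3}$ |

We do not close the gap in the last entry.

**Remark 1.** Under (C1) and (2.1), the case $k=1$, $d=2$ needs none of the matrix assumptions in [5], and the form need not be asymptotically normal. Condition (C1) covers the normal, $t_5$ and normal mixture laws simulated there. Unlike the assumptions of [5], it excludes discrete and bounded laws. Some smoothness is needed for independence in total variation: if the $z_i$ are integers and the $a_i$ are rationally independent, then $\sum a_iz_i^2$ determines every $|z_i|$.

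**Remark 2.** The proof has two parts. Lemma 4.3 shows that polynomial statistics are almost independent of most individual normal coordinates. This alone says nothing about extremes, since $(\iota,z_\iota)$ has the same property. The main step, Proposition 4.4, restricts $Q$ to a random affine subspace. On a typical such subspace, any prescribed coordinate can be made extreme while the others keep their usual distribution.

## 3 High-Dimensional Tests

### 3.1 One-sample problem

Let $X_1,\dots,X_n$ be i.i.d. $N(\mu,\Sigma)$, with $\Sigma$ positive definite, and consider $H_0:\mu=0$. Let $S$ be the sample covariance matrix and $z=\sqrt n\,\Sigma^{-1/2}\bar X$. For arbitrary measurable matrix functions $A_j$, set
$$\mathcal Q=\big(S,\ \bar X^\top A_1(S)\bar X,\dots,\bar X^\top A_k(S)\bar X\big).$$
The sum-type statistic used in [5] is a function of $\mathcal Q$ with $k=1$.

Let $T_{\rm MAX}$ be a max-type statistic with $T_{\rm MAX}=M^2+o_P(1)$ under $H_0$. One may take $M^2$ when $\Sigma$ is known; estimated precision matrices are discussed in [5]. Define
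$$p_{\rm MAX}=1-\exp\{-\pi^{-1/2}e^{-(T_{\rm MAX}-2\log p+\log\log p)/2}\}.$$

**Corollary 3.1.** *In this normal model the following statements hold.*

*(a) Let $k=o(p/\log p)$, and let $p_{\rm SUM}$ be any function of $\mathcal Q$ that is asymptotically uniform under $H_0$. Then, under $H_0$,*
$$-2\log p_{\rm SUM}-2\log p_{\rm MAX}\xrightarrow{d}\chi_4^2.$$

*(b) Let $k=o(p/\log^2p)$, and let $w_i(\mathcal Q)\ge0$ be uniformly bounded weights with sum $p$. For fixed $a>0$, under $H_0$,*
$$P\big(2\{1-\Phi(|z_i|)\}<aw_i/p\text{ for some }i\big)\to1-e^{-a}.$$

*(c) For $L\ge1$, the power of any test based on $\mathcal Q$, averaged over the $p$ alternatives $Ez=Le_i$, exceeds its size by at most $CL^2\sqrt{k/p}$. Here $C$ is an absolute constant.*

Part (b) shows that, with $\Sigma$ known, weights for a max-type test may be learned from the same sample without changing its limiting size. Part (c), with $L=2\sqrt{\log p}$, shows that $o(p/\log^2p)$ forms have trivial average power against alternatives that $M$ detects with probability tending to one.

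### 3.2 Two-sample problem

For two independent normal samples with common covariance $\Sigma$, replace $\bar X$ by $\bar X_1-\bar X_2$, $n$ by $n_1n_2/(n_1+n_2)$, and $S$ by the pair of sample covariance matrices. Corollary 3.1 then holds for $H_0:\mu_1=\mu_2$, with the same proof.

## 4 Appendix

We first state the external results that we use. Write $\gamma$ for standard Gaussian measure, ${\rm KL}$ for relative entropy, $H$ for differential entropy and $W_2$ for the quadratic Wasserstein distance.

**(F1)** (Bézout.) The number of nondegenerate solutions of $m$ polynomial equations in $m$ unknowns is at most the product of their degrees.

**(F2)** Let $x\sim\nu$ have finite variance. Let $\nu_s$ be the law of $e^{-s}x+\sigma_sg$, where $\sigma_s^2=1-e^{-2s}$ and $g\sim\gamma$ is independent of $x$. For $s>0$,
$$W_2^2(\nu_s,\gamma)\le2\,{\rm KL}(\nu_s\|\gamma),\qquad W_2^2(\nu_s,\nu_{2s})\le s\,{\rm KL}(\nu_s\|\gamma).$$
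The first inequality is Talagrand's [15]. The second follows by Cauchy–Schwarz from Otto and Villani [13]: the squared $W_2$-speed of $\nu_s$ is at most $-\frac{d}{ds}{\rm KL}(\nu_s\|\gamma)$.

**(F3)** (Cheng, Li and Yau [6].) On a complete $N$-dimensional minimal submanifold of Euclidean space, the transition density of Brownian motion satisfies
$$\mathcal K_t(x,w)\le(2\pi t)^{-N/2}\exp\{-\|x-w\|^2/(2t)\}.$$
Complex submanifolds of $\mathbb C^n$ are minimal.

### 4.1 Three lemmas on polynomial maps

In this subsection $x\sim N(0,I_n)$, and $F:\mathbb R^n\to\mathbb R^K$ is a polynomial map of degree at most $d$. For $w\in\mathbb C^n$, let $\omega(w)$ be the vector of $K\times K$ minors of $DF(w)$. Put
$$J(w)=\|\omega(w)\|=\det\{DF(w)DF(w)^*\}^{1/2}.$$
Integrals over submanifolds are taken with respect to surface measure.

The first lemma is a Gaussian form of Crofton's formula. The case $K=1$ corresponds to Kane's surface area bound [11].

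**Lemma 4.1.** *For measurable $\psi\ge0$,*
$$E[\psi(F(x))J(x)]\le d^K\int_{\mathbb R^K}\psi.$$
*If $F$ is a submersion, the standard normal density integrates to at most $d^K$ over each fibre of $F$.*

*Proof.* Let $W$ be an $n\times(K+1)$ standard Gaussian matrix, and consider $s\mapsto F(Ws)$ on the unit sphere $\mathbb S^K$. By (F1), every point has at most $2d^K$ nondegenerate preimages.

For fixed $s$, the restriction of $W$ to $s^\perp$ is independent of $Ws$. Given $Ws$, the absolute Jacobian therefore has mean $J(Ws)E|\det G|$, where $G$ is a $K\times K$ standard Gaussian matrix. The area formula gives
$$|\mathbb S^K|\,E|\det G|\;E[\psi(F(x))J(x)]\le2d^K\int\psi.$$
Since $|\mathbb S^K|E|\det G|=2(2\pi)^{K/2}$, the first claim follows.

The coarea formula gives the second claim for almost every fibre. For a submersion, the fibre integral is lower semicontinuous in the level, so the bound holds for every fibre. $\square$

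Call $F$ *regular* if $n>K$ and, for some $\epsilon>0$,
$$F(x)=F_0(x_1,\dots,x_{n-K})+\epsilon(x_{n-K+1},\dots,x_n).$$
Then $J\ge\epsilon^K$ on $\mathbb C^n$. Also, $y=F(x)$ has finite variance and a bounded positive density $\rho$, so $H(y)$ is finite.

The next proof runs a martingale on a complex fibre, an idea used by Klartag [12] for waist inequalities.

**Lemma 4.2.** *If $F$ is regular, then $H(y)\le E\log J(x)+CKd$, with $C$ absolute.*

*Proof.* Put $\Lambda=E\log J(x)$ and $A=H(y)-\Lambda+K\log d$.

*Step 1: a nearby vector independent of $y$.* Let $x_s=e^{-s}x+\sigma_sg$. Given $x_s$, the vector $x$ is $N(e^{-s}x_s,\sigma_s^2I)$. Apply Lemma 4.1 conditionally, taking $\psi$ to be the conditional density of $y$. Jensen's inequality gives $H(y\mid x_s)\ge\Lambda+K\log(\sigma_s/d)$.

Let $\nu^y$ be the law of $x$ given $y$. Then
$$E\,{\rm KL}(\nu^y_s\|\gamma)=H(y)-H(y\mid x_s)\le A+K\log(1/\sigma_s).$$
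Letting $s\to\infty$ shows that $A\ge0$. At $s=2^{-j}$, $j\ge0$, the right side is at most $(j+1)(A+K)$. By (F2) and the triangle inequality,
$$\{EW_2^2(\nu^y,\gamma)\}^{1/2}\le\Big(\sqrt2+\sum_{j\ge1}\sqrt{(j+1)2^{-j}}\Big)\sqrt{A+K}.$$
Let $t$ be the square of the numerical constant in parentheses. Optimal couplings give a vector $x'$, independent of $y$, such that
$$E\|x-x'\|^2\le t(A+K).\tag{4.1}$$

*Step 2: Brownian motion on the complex fibre.* Let $\Pi(w)$ be the orthogonal projection of $\mathbb C^n=\mathbb R^{2n}$ onto $\ker DF(w)$. With an independent standard Brownian motion $B$ in $\mathbb R^{2n}$, solve
$$dw_s=\Pi(w_s)\,dB_s,\qquad w_0=x.$$
The coefficients are smooth and bounded, so the solution is a square integrable martingale. The fibre $Z_y=\{w\in\mathbb C^n:F(w)=y\}$ is minimal, so $w_s$ is Brownian motion on $Z_y$. The real dimension of $Z_y$ is $2(n-K)$.

Let $V=\{w:\operatorname{Im}F(w)=0\}$ and $\Gamma=DF\,DF^*$. For $e\in\mathbb R^K$, the shortest solution of $DF(w)v=e$ is tangent to $V$ and has squared length $e^\top(\operatorname{Re}\Gamma^{-1})e$. Hence the coarea factor of $F:V\to\mathbb R^K$ is
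$$(\det\operatorname{Re}\Gamma^{-1})^{-1/2}\le J(w).$$
The inequality follows from concavity of $\log\det$, because $\operatorname{Re}\Gamma^{-1}$ is the average of $\Gamma^{-1}$ and its conjugate.

Let $\phi_t$ be the $N(0,tI_{2n})$ density, and set
$$R=\frac{\phi_t(w_t-x')}{\rho(y)\,J(w_t)\,\mathcal K_t(x,w_t)}.$$
We integrate first over $w_t$ and then use the independence of $x'$ and $y$:
$$ER\le E\int_{\mathbb R^K}\!\int_{Z_e}\frac{\phi_t(w-x')}{J(w)}\,dw\,de\le E\int_V\phi_t(w-x')\,dw\le d^Kt^{-K/2}\le d^K.$$
The third inequality is Lemma 4.1 for the real polynomial submersion $v\mapsto\operatorname{Im}F(x'+\sqrt t\,v)$.

By the martingale property, $E\|w_t-x'\|^2=E\|w_t-x\|^2+E\|x-x'\|^2$. Combining $E\log R\le K\log d$ with (F3) and (4.1), we obtain
$$H(y)\le E\log J(w_t)+\tfrac12(A+K)+K\log(2\pi td).\tag{4.2}$$

*Step 3: return to real points.* The function $\log J=\log\|\omega\|$ is smooth and plurisubharmonic, with derivatives of polynomial growth. The same is true of $U_s(w)=E\log J(w+B_{t-s})$. By Itô's formula, the drift of $U_s(w_s)$ is $-\frac12\operatorname{tr}\{(I-\Pi)\nabla^2U_s\}$. This is nonpositive because $I-\Pi$ projects onto a complex subspace. Thus
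$$E\log J(w_t)\le E\log J(x+B_t).$$

Take independent $g,g'\sim N(0,I_n)$, and define $\tau$ by $\sinh\tau=\sqrt t$. The map
$$f(\zeta)=\zeta^{Kd}\,\omega\Big(\frac{\zeta+\zeta^{-1}}2\,g+\frac{\zeta-\zeta^{-1}}{2i}\,g'\Big)$$
is a polynomial in $\zeta$, so the circular means of $\log\|f\|$ increase with the radius.

When $|\zeta|=1$, the argument of $\omega$ has the law of $x$. When $|\zeta|=e^{-\tau}$, it has the law of $g\cosh\tau+ig'\sinh\tau$, which is the law of $x+B_t$. Therefore $E\log J(x+B_t)\le\Lambda+Kd\tau$.

Now (4.2) gives $A\le Kd\tau+\frac12(A+K)+K\log(2\pi td^2)$. Since $A$ is finite, $A\le CKd$. $\square$

The next lemma distributes this bound over the coordinates, in the manner of the direct sum arguments of [3].

**Lemma 4.3.** *For every $F$, regular or not, and all disjoint sets $B_1,\dots,B_N\subset\{1,\dots,n\}$,*
$$\sum_{j=1}^N\beta(x_{B_j},F(x))^2\le CKd.$$

*Proof.* Add independent $N(0,\epsilon^2I_K)$ noise to $F$, using $K$ new coordinates that belong to no $B_j$. Total variation is lower semicontinuous under weak convergence, so it suffices to treat this regular map and let $\epsilon\to0$. Put $y=F(x)$.

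Given $x$, draw a set $G$ of $K$ coordinates with probability $|\omega_G(x)|^2/J(x)^2$. Let $T_1=\{j:B_j\cap G\ne\emptyset\}$, so that $|T_1|\le K$. Let $T_0$ be an independent uniform subset of $\{1,\dots,N\}$, and put $T=T_0\cup T_1$.

For $D\subset\{1,\dots,N\}$, let $J_D\le J$ be the Jacobian of $F$ in the coordinates outside $\bigcup_{j\notin D}B_j$. By the Cauchy–Binet formula,
$$P(T=D\mid x)\le2^{K-N}J_D^2/J^2\le2^{K-N}J_D/J.\tag{4.3}$$

Let $\zeta_j^D$ equal $x_{B_j}$ for $j\notin D$, and a blank symbol $*$ for $j\in D$. Put $\lambda_j=\frac12\delta_*+\frac12\gamma$ and $\lambda=\bigotimes_j\lambda_j$. Because of the added noise, $(\zeta^T,y)$ has a bounded density $f$ with respect to $\lambda\otimes dy$. Use (4.3), and apply Lemma 4.1 conditionally on $\zeta^D$:
$$E[f(\zeta^T,y)J]\le2^{K-N}\sum_DE[f(\zeta^D,y)J_D]\le(2d)^K\int f\,d\lambda\,dy=(2d)^K.$$
Jensen's inequality and Lemma 4.2 give
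$${\rm KL}(P_{\zeta^T,y}\|\lambda\otimes P_y)=E\log f+H(y)\le CKd.$$
Since $\lambda$ is a product measure, the numbers $I_j={\rm KL}(P_{\zeta_j^T,y}\|\lambda_j\otimes P_y)$ satisfy $\sum_jI_j\le CKd$.

The law of $(\zeta_j^{T_0},y)$ is at distance exactly $\frac12\beta(x_{B_j},y)$ from $\lambda_j\otimes P_y$. Moreover, $\zeta_j^{T_0}=\zeta_j^T$ unless $j\in T_1$. By Pinsker's inequality,
$$\tfrac12\beta(x_{B_j},y)\le P(j\in T_1)+\sqrt{I_j/2}.$$
Square, sum over $j$, and use $\sum_jP(j\in T_1)\le K$. $\square$

### 4.2 Moving coordinates into the tail

Fix $Q\in\mathcal P_{k,d}$, and let $\mu$ now denote the law of $Q(z)$. For $U\subset\{1,\dots,p\}$ and $t\in\mathbb R^U$, let $\mu^U_t$ be its law when $z_U$ is replaced by $t$. Define
$$\Delta_U(L)=\sup\{d_{\rm TV}(\mu_t^U,\mu_{t'}^U):\ \|t\|,\|t'\|\le L,\ \|t-t'\|\le1\}.$$

**Proposition 4.4.** *Under (C1), for $1\le r\le p$ and $L\ge1$,*
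$$\binom pr^{-1}\sum_{|U|=r}\Delta_U(L)\le CL^{d-1}\sqrt{k/p},$$
*where $C$ depends only on $r,d,\theta,\sigma$.*

The passage from an atypical point to a typical subspace resembles the random self-reduction of polynomials [4].

*Proof.* Suppose first that $z\sim N(0,I_p)$.

*Step 1: the enlarged map.* Take independent standard Gaussian $x\in\mathbb R^p$ and $Y\in\mathbb R^{p\times m}$, where $m=\lceil C_rL^2\rceil>r$. Let $Y_U$ consist of the rows indexed by $U$. By the law of large numbers, $C_r$ can be chosen so that
$$\Omega_U=\{Y_UY_U^\top\succeq9L^2I_r\}$$
has probability at least $1/2$. On $\Omega_U$, every $c\in\mathbb R^U$ with $\|c\|\le3L$ equals $Y_Us$ for some unit vector $s$. Indeed, the shortest solution has norm at most one, and we may add a vector from $\ker Y_U$.

Expand
$$Q\big((x+Ys)/\sqrt2\big)\tag{4.4}$$
as a polynomial in $s\in\mathbb R^m$. Let $F_Y(x)$ list its coefficients of degree less than $d$. The coefficients of degree $d$ do not involve $x$. Hence, for fixed $Y$, the vector $F_Y(x)$ determines (4.4) for every $s$.

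The map $F_Y$ has degree at most $d$ and at most $k(m+1)^{d-1}$ components, and it does not depend on $U$. Put $\beta_U=E_Y\,\beta(x_U,F_Y(x))$, where $\beta$ is computed with $Y$ fixed. Apply Lemma 4.3 to a uniformly random family of $\lfloor p/r\rfloor$ disjoint $r$-sets. Cauchy–Schwarz gives
$$\binom pr^{-1}\sum_{|U|=r}\beta_U\le CL^{d-1}\sqrt{k/p}.\tag{4.5}$$

*Step 2: choosing $s$.* Let $P_{Y,a}$ be the law of $F_Y(x)$ when $x_U$ is replaced by $a$. For independent $a,a'\sim N(0,I_r)$,
$$E\,d_{\rm TV}(P_{Y,a},P_{Y,a'})\le2\beta_U.\tag{4.6}$$

Fix $Y_U$ in $\Omega_U$, and fix $a,a',t$ with $\|a\|\le1$ and $\|t\|\le L$. Choose a unit vector $s$ with $Y_Us=\sqrt2\,t-a$. This choice does not involve the other rows of $Y$. Consequently the coordinates of $(x+Ys)/\sqrt2$ outside $U$ are independent standard normals.

On $U$, this vector equals $t$ when $x_U=a$. It equals $t+v$, with $v=(a'-a)/\sqrt2$, when $x_U=a'$. Total variation is convex and decreases under measurable maps, so
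$$d_{\rm TV}(\mu^U_t,\mu^U_{t+v})\le E[d_{\rm TV}(P_{Y,a},P_{Y,a'})\mid Y_U].$$
The right side does not depend on $t$. It therefore bounds
$$g(v)=\sup_{\|t\|\le L}d_{\rm TV}(\mu^U_t,\mu^U_{t+v}).$$
This function is lower semicontinuous, and hence measurable.

The density of $v$, restricted to the event $\|a\|\le1$, is bounded below on $\{\|v\|\le2\}$. Thus (4.6) and $P(\Omega_U)\ge1/2$ give
$$\int_{\|v\|\le2}g(v)\,dv\le C\beta_U.$$
For $t,t'$ as in the definition of $\Delta_U(L)$, the triangle inequality gives
$$d_{\rm TV}(\mu^U_t,\mu^U_{t'})\le g(v)+g(v+t-t').$$
Averaging over $\|v\|\le1$ yields $\Delta_U(L)\le C\beta_U$. With (4.5), this proves the normal case.

*Step 3: general coordinates.* By (C1), we may write $z_i=\varepsilon_i\sigma g_i+(1-\varepsilon_i)\xi_i$. Here all variables are independent, $g_i\sim N(0,1)$, and $\varepsilon_i$ is Bernoulli with mean $\theta$.

Given $(\varepsilon,\xi)$, the vector $Q(z)$ is a polynomial map of $(g_1,\dots,g_p)$. Denote its modulus by $\Delta_U^{\varepsilon,\xi}$. Conditioning on $\varepsilon_i=1$ for all $i\in U$ does not affect the other coordinates. By convexity, and by subdividing a segment,
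$$\Delta_U(L)\le\theta^{-r}\lceil1/\sigma\rceil\,E\,\Delta_U^{\varepsilon,\xi}\big(\max(1,L/\sigma)\big).$$
The normal case completes the proof. $\square$

### 4.3 Proof of Theorem 2.1

*Part (i).* As in [5, 14], we use inclusion–exclusion. Put $l=l_p$, choose a constant $h$ with $P(|z_i|>l)\le h/p$, and let $E_U=\{|z_i|>l\text{ for all }i\in U\}$.

For a measurable function $0\le\varphi\le1$, Möbius inversion gives
$$\varphi(\mathcal E(l),q)=\sum_U1_{E_U}\varphi_U(z_U,q),\qquad
\varphi_U(z_U,q)=\sum_{V\subset U}(-1)^{|U\setminus V|}\varphi(\{(i,z_i)\}_{i\in V},q).$$
The range of $\varphi_U$ lies in an interval of length $2^{|U|}$. Compare $q=Q(z)$ with an independent copy of $Q(z)$. This gives
$$\beta(Q(z),\mathcal E(l))\le\sum_{r\ge1}2^r\sum_{|U|=r}E\big[1_{E_U}d_{\rm TV}(\mu^U_{z_U},\mu)\big].\tag{4.7}$$
The $r$-th term is at most $(2h)^r/r!$. It therefore suffices to show that each fixed term tends to zero uniformly in $Q$.

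Condition (C1) implies $M\to\infty$ in probability. By (2.1), we can choose a deterministic $L\ge1$ with $P(M>L)\to0$ and $kL^{2d}/p\to0$. By independence,
$$\eta_p:=\sum_iP(|z_i|>L)\le-\log P(M\le L)\to0.$$
Since $\mu=E\mu^U_{z_U}$, every $t\in[-L,L]^U$ satisfies
$$d_{\rm TV}(\mu_t^U,\mu)\le\lceil2\sqrt rL\rceil\,\Delta_U(\sqrt rL)+\eta_p.$$
The configurations with $z_U\notin[-L,L]^U$ contribute at most $2^rh^{r-1}\eta_p$ to the $r$-th term. By Proposition 4.4 and $P(E_U)\le(h/p)^r$, the whole term is $O(L^d\sqrt{k/p}+\eta_p)=o(1)$.

*Sufficiency in (ii).* Choose $l$ with $pP(|z_1|>l)=h$. The set $\mathcal E(l)$ determines $(\iota,z_\iota)$ unless it is empty, which has probability at most $e^{-h}$. By (i), $\beta(Q(z),(\iota,z_\iota))\le2e^{-h}+o(1)$ uniformly in $Q$. Let $h\to\infty$.

*Necessity in (ii).* Given $(\iota,z_\iota)$, the other coordinates are i.i.d., conditioned on $|z_i|<M$. An independent copy of $|z_1|$ exceeds $M$ with probability $1/(p+1)$. This gives the following fact, which we also use later.

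**(R)** Any $b$ other coordinates, selected as a function of $\iota$, can be replaced by i.i.d. copies of $z_1$ independent of $(\iota,z_\iota)$, at a total variation cost of at most $b/(p+1)$.

Suppose that (2.1) fails. Along a subsequence there are $c>0$ and integers $b\ge p/k$ with $b\to\infty$ and $P(M^{2d}>cb)\ge c$. If $p/k\to\infty$, take $b=\lceil p/k\rceil$. If $p/k$ is bounded, let $b$ grow slowly. The moment assumption gives $M^{2d}=o_P(p)$, so $b=o(p)$.

Take $\lfloor p/b\rfloor\le k$ disjoint blocks $B_j$ of size $b$, and put
$$S_j=\sum_{i\in B_j}(z_i^d-Ez_1^d).\tag{4.8}$$
Consider the event that $\iota$ lies in a block $B_j$ and $z_\iota^dS_j>0$. Under the product of the laws of $(S_j)_j$ and $(\iota,z_\iota)$, its probability tends to $1/2$ by the central limit theorem. Under the joint law, by (R), its probability is
$$E\,\Phi\Big(M^d\big/\sqrt{b\operatorname{var}(z_1^d)}\Big)+o(1).$$
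This stays above $1/2$ by a positive constant, so $\beta$ does not tend to zero. $\square$

### 4.4 Proof of Theorem 2.2

*Sufficiency.* These densities satisfy (C1). Define $u$ by $pP(|z_1|>u)=1$, so that $u\sim(\log p)^{1/\alpha}$, and put $a=\max(1,u^{1-\alpha})$. The hypothesis says that $au^{d-1}\sqrt{k/p}\to0$.

Choose $\rho\to\infty$ so slowly that $\rho au^{d-1}\sqrt{k/p}\to0$ and $\rho a=o(u)$. Let $\mathcal I=[u-\rho a,u+\rho a]$, and let $N$ be the number of $i$ with $|z_i|\in\mathcal I$. The hazard rate of $|z_1|$ at $t$ is asymptotic to $\alpha t^{\alpha-1}$. Hence
$$EN\to\infty,\qquad pP(|z_1|>u+\rho a)\to0.$$

Fix $r$. For $t\in(0,\infty)^r$, let $\bar\mu_t$ be the average of $\mu^U_{(\pm t_1,\dots,\pm t_r)}$ over all signs and all ordered $r$-tuples $U$ of distinct indices. Proposition 4.4 gives
$$\sup_{t,t'\in\mathcal I^r}d_{\rm TV}(\bar\mu_t,\bar\mu_{t'})\le C\rho au^{d-1}\sqrt{k/p}\to0.$$

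Average $\bar\mu_{t'}$ over the law of $(|z_1|,\dots,|z_r|)$ conditioned to lie in $\mathcal I^r$. The result is the measure
$$B\mapsto \frac{E[(N)_r1\{Q(z)\in B\}]}{E(N)_r},\qquad (N)_r=N(N-1)\cdots(N-r+1).$$
Since $N$ is binomial with mean tending to infinity, $(N)_r/E(N)_r\to1$ in probability. This ratio is nonnegative with mean one, so it also converges in $L^1$. Consequently, uniformly in $Q$,
$$\sup_{t\in\mathcal I^r}d_{\rm TV}(\bar\mu_t,\mu)\to0.\tag{4.9}$$

Fix $h$ and choose $l$ with $pP(|z_1|>l)=h$. Then $l\in\mathcal I$ for large $p$. Repeat the derivation of (4.7) for functions $\varphi$ that depend on $\mathcal E(l)$ only through the unlabelled values $|z_i|$. We may now average over indices and signs before taking total variation. This gives
$$\beta(Q(z),M)\le2e^{-h}+\sum_{r\ge1}2^r\binom prE\big[1_{E_{\{1,\dots,r\}}}d_{\rm TV}(\bar\mu_{(|z_1|,\dots,|z_r|)},\mu)\big].$$
Each term tends to zero by (4.9) and $pP(|z_1|>u+\rho a)\to0$. Each is also bounded by $(2h)^r/r!$. Let $p\to\infty$ and then $h\to\infty$.

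*Necessity.* Let $\alpha\le1$ and $d\ge2$. Put $\vartheta=\alpha/d\le1/2$, so that $\kappa=2/\vartheta-2$. Suppose that $k\ge cp/\log^\kappa p$ along a subsequence. Use the statistics (4.8) with $b=\lceil c^{-1}\log^\kappa p\rceil$, and set
$$v_0=(0.6\log p)^{1/\vartheta},\qquad\lambda=0.7\,v_0^{\vartheta-1}.$$
Then $b\lambda^2=O(1)$.

Call $z_i$ *large* if $|z_i|^d>v_0$. This has probability $p^{-0.6+o(1)}$, so with probability tending to one no block contains two large coordinates.

Put $\xi_i=z_i^d1\{|z_i|^d\le v_0\}-Ez_1^d$. We have $E\xi_i=O(p^{-1/2})$, and $\lambda|z_i|^d\le0.7|z_i|^\alpha$ whenever $z_i$ is not large. Taylor's formula therefore gives $Ee^{\pm\lambda\xi_i}\le1+C\lambda^2$. Hence every sum $S'$ of at most $b$ of the $\xi_i$ satisfies
$$Ee^{\lambda|S'|}\le C.\tag{4.10}$$

Fix $h>0$ and choose $v$ with $pP(|z_1|^d>v)=h$. Then $\lambda v\ge(7/6-o(1))\log p$. By (4.10), the probability that some block without a large coordinate has $|S_j|>v$ tends to zero.

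For large $p$, the hazard rate of $|z_1|^d$ is at most $\lambda$ on $[v_0,\infty)$. Thus, for $s\ge0$,
$$P\{|z_1|^d>\max(v_0,v-s)\}\le he^{\lambda s}/p.$$
If $z_i$ is the only large coordinate of $B_j$, then $S_j=z_i^d-Ez_1^d+S'$, where $S'=\sum_{i'\in B_j\setminus\{i\}}\xi_{i'}$ is independent of $z_i$. A union bound over $i$ and (4.10) give
$$P(\max_j|S_j|>v)\le Ch+o(1),$$
with $C$ independent of $h$.

On the other hand, (R) and the central limit theorem give
$$P(\max_j|S_j|>v,\ M^d>v)\ge\tfrac12P(M^d>v)-o(1).$$
Therefore $\beta((S_j)_j,M)\ge(\frac12-Ch)(1-e^{-h})-o(1)$. For small $h$ this is bounded away from zero. $\square$

### 4.5 Proof of Theorem 2.3

A sum of squares shows an extreme coordinate only up to the noise from the other summands. We add forms in which the extreme coordinate multiplies, and thereby reveals, those other summands.

*Step 1: construction.* Put $u=\sqrt{2\log p}$. Choose integers $b\to\infty$ with $4p/b\le k$ and $\delta:=b^{3/2}/u\to0$. Arrange the coordinates in $\lfloor p/b^2\rfloor$ arrays of size $b\times b$. The leftover coordinates contain $z_\iota$ with probability $o(1)$.

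For each array $(X_{ac})$, record its row sums of squares, its column sums of squares, and
$$G_j=\sum_{a=1}^b\ \sum_{c<c',\ c+c'=j}X_{ac}X_{ac'},\qquad1\le j\le2b.$$
There are at most $4p/b\le k$ forms in total.

Let $R$ and $R'$ be the largest row and column sums of squares, and let $T$ be the total sum of squares. Call the array *admissible* if
$$\min(R,R')\ge\max(T-2b^2,\ u^2/2).$$
Its score is $\Psi=R-\|G\|^2/R$. Let $\widehat{M^2}$ be the largest score of an admissible array, or zero if there is none.

Fix an entry $X_0=X_{a_0c_0}$. We can write $G=X_0\eta+\xi$, where $\eta_{c_0+c}=X_{a_0c}$ for $c\ne c_0$ and the other entries of $\eta$ vanish. The pair $(\eta,\xi)$ is independent of $X_0$. If row $a_0$ has the largest sum, then $R=X_0^2+\|\eta\|^2$ and
$$\Psi-X_0^2=\frac{\|\eta\|^4-2X_0\langle\eta,\xi\rangle-\|\xi\|^2}{R}.\tag{4.11}$$

Write $\xi=q+\xi'$, where $q$ comes from row $a_0$ and $\xi'$ from the other rows. Counting monomials gives
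$$E\|\eta\|^4\le3b^2,\quad E\|\xi\|^2\le b^3,\quad E\langle\eta,\xi'\rangle^2\le b^3,\quad E\langle\eta,q\rangle^2\le3b^2.\tag{4.12}$$
For the last bound, $\langle\eta,q\rangle$ is a sum of at most $b^2$ products of three distinct variables, and each product occurs at most three times.

*Step 2: lower bound.* Take $X_0=z_\iota$ and apply (R) to the rest of its array. With probability tending to one, $T-X_0^2\le2b^2$. Also, $X_0^2/u^2\to1$ in probability and $b^2=o(u^2)$.

Hence, with probability tending to one, this array is admissible and row $a_0$ has the largest sum. By (4.11) and (4.12), its score is $M^2+O_P(\delta)$. Thus $\widehat{M^2}\ge M^2-o_P(1)$.

*Step 3: a bound for every admissible array.* Let $X_0$ lie in the largest row and the largest column of an admissible array. Then $X_0^2\ge R+R'-T\ge R-2b^2$, so $\|\eta\|^2\le2b^2$. By (4.11) and $\Psi\le R$, we have $\Psi\le X_0^2+D$, where
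$$D=\min\Big\{2b^2,\ \frac{2\|\eta\|^4}{u^2}+\frac{3|\langle\eta,\xi\rangle|}{u}\Big\}\,1\{\|\eta\|^2\le2b^2\}.$$

For a fixed entry, $D$ is independent of $X_0$ and tends to zero in probability by (4.12). We claim that $Ee^D=O(1)$. By Hölder's inequality, it suffices to bound the expectations of $e^{Z_1},e^{Z_2},e^{Z_3}$ on the event $\|\eta\|^2\le2b^2$, where
$$Z_1=6\|\eta\|^4/u^2,\qquad Z_2=9|\langle\eta,\xi'\rangle|/u,\qquad Z_3=9|\langle\eta,q\rangle|/u.$$
Recall that $\|\eta\|^2\sim\chi^2_{b-1}$.

First, $Z_1\le12\delta^2\|\eta\|^2/b$ on this event, which suffices.

Second, given $\eta$, the variable $\langle\eta,\xi'\rangle$ is a centred Gaussian quadratic form. Its matrix is block diagonal, with Hilbert–Schmidt norm at most $b\|\eta\|$ and operator norm at most $\sqrt b\|\eta\|=o(u)$. Its moment generating function gives
$$E(e^{Z_2}\mid\eta)\le2\exp(C\delta^2\|\eta\|^2/b),$$
which again suffices.

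Third, Young's convolution inequality gives $|\langle\eta,q\rangle|\le\sqrt b\|\eta\|^3$, so $Z_3\le13\delta\|\eta\|^2$ on the event. By Cauchy–Schwarz, the part where $\|\eta\|^2>2b$ contributes at most $e^{O(\delta b)-cb}=o(1)$.

On the remaining part, $Z_3\le b$ for large $p$, and hence $Z_3\le(\sqrt bZ_3)^{2/3}$. By (4.12), $\sqrt bZ_3$ is the absolute value of a cubic Gaussian polynomial with $L^2$ norm $O(\delta)$. By hypercontractivity, its $L^s$ norm is $O(\delta s^{3/2})$ uniformly for $s\ge2$. Expanding the exponential gives $E\exp\{(\sqrt bZ_3)^{2/3}\}=O(1)$.

This proves the claim. By uniform integrability, $Ee^{D/2}\to1$.

*Step 4: upper bound.* Let $v=2\log p-\log\log p+y$, with $y$ fixed. Since $D\le2b^2=o(v)$, the normal tail formula gives, uniformly in $D$,
$$P(X_0^2>v-D\mid D)\le(1+o(1))e^{D/2}P(X_0^2>v).$$
A union bound over all entries now yields
$$P(\widehat{M^2}>v\ge M^2)\le pP(v-D<X_0^2\le v)\le pP(X_0^2>v)\{(1+o(1))Ee^{D/2}-1\}\to0.$$
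The variable $M^2-2\log p+\log\log p$ is tight. Taking $y$ in a fine finite grid gives $\widehat{M^2}\le M^2+o_P(1)$.

Finally, the event $|\widehat{M^2}-M^2|\le\epsilon$ has probability tending to one under the joint law. Under the product law its probability is at most $C\epsilon+o(1)$, because the Gumbel limit has a bounded density. Hence $\beta(Q(z),M)\to1$. $\square$

### 4.6 Proof of Corollary 3.1

For normal data, $S$ is independent of $z$, and its law does not depend on the mean. Given $S$, the other entries of $\mathcal Q$ are $k$ fixed quadratic forms in $z$. All our bounds are uniform in the forms, so they may be averaged over $S$.

(a) Theorem 2.2 with $\alpha=d=2$, after rescaling, gives $\beta(\mathcal Q,M)\to0$. Hence $(p_{\rm SUM},p_{\rm MAX})$ converges in law to a pair of independent uniform variables.

(b) Let $C$ bound the weights, and choose $l$ with $P(|z_1|>l)=aC/p$. The event in question is determined by $\mathcal Q$ and $\mathcal E(l)$. By Theorem 2.1(i), its probability is
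$$1-E\prod_{i=1}^p(1-aw_i/p)+o(1)=1-e^{-a}+o(1).$$

(c) Given $S$, the null law and the $i$-th alternative law of the forms are $E\mu^{\{i\}}_g$ and $E\mu^{\{i\}}_{g+L}$, where $g\sim N(0,1)$. Their distance is at most $\lceil L\rceil E\Delta_{\{i\}}(L+|g|)$. By Proposition 4.4, its average over $i$ is at most $CL^2\sqrt{k/p}$. $\square$
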